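# A short proof that hardness of PAC learning does not yield $\mathbf{ZK}\neq\mathbf{BPP}$ by relativizing techniques

Claude

*Autonomous unpublished manuscript*

**Abstract**

If some language outside $\mathbf{BPP}$ has a zero knowledge argument, then polynomial-size circuits are hard to PAC learn. Xiao (CCC 2009) established two barriers to proving the converse. We give short proofs of both:

1. Relativizing techniques: relative to some oracle, learning is hard while $\mathbf{ZK}=\mathbf{BPP}$ and auxiliary-input one-way functions do not exist.
2. Semi-black-box techniques: such techniques can base a zero knowledge argument for $L$ on hardness of learning only if $L\in\mathbf{SZK}$.

As in the original, hardness holds on the uniform distribution, at all large input lengths, against non-uniform weak learners with membership queries. Our proof of the first result, the main theorem, is self-contained. Each of its two probabilistic steps runs a fixed circuit many times and bounds a single expectation. No compression argument or gate-by-gate analysis is needed.

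## 1 Introduction

In the PAC model [Val84], a learner sees labelled examples of an unknown function and must predict its values on new inputs. In a zero knowledge protocol [GMR85], a verifier is convinced of a statement while seeing nothing it could not have simulated alone. The two notions are linked by auxiliary-input one-way functions (AIOWF). If $\mathbf{ZK}\ne\mathbf{BPP}$ then AIOWF exist [Ost91, OW93], and if AIOWF exist then learning is hard [ABX08]. Xiao [Xia09] showed that standard techniques cannot reverse this chain of implications.

Related oracles were later given by Xiao [Xia10] and by Hirahara and Nanashima [HN21]. Those oracles separate distribution-free learning from learning under samplable distributions, so they do not provide the hardness under the uniform distribution required here. The simplest earlier proof of the full result that we know of is the original one.

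### 1.1 Our results

We say that *learning is hard* if, at all but finitely many input lengths, polynomial-size circuits with membership queries cannot weakly learn circuits of size $n^2$ under the uniform distribution. The class $\mathbf{ZK}$ consists of the languages with honest-verifier computational zero knowledge arguments. Both theorems below are Xiao's. Our contribution is their proofs.

**Relativizing proofs:** the main theorem is the following.

**Theorem 1.1.** *Relative to some oracle $\mathcal O$, learning is hard, AIOWF do not exist, and $\mathbf{ZK}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$.*

The proof rules out even learners of size $2^{n/5}$ that predict with probability $1/2+2^{-n/5}$.

**Black-box proofs:** the same tools give the second barrier.

**Theorem 1.2.** *Every language with a semi-black-box construction of a $\mathbf{ZK}$ protocol from hardness of learning belongs to $\mathbf{SZK}$.*

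### 1.2 Our techniques

**Proving Theorem 1.1:** we keep the outline of [Xia09]. Random functions are hidden at secret locations, and a $\mathbf{PSPACE}$ oracle sees only the locations listed in its query. To invert a circuit, we invert a copy of it restricted to a few locations. We change the way the functions are hidden, placing each in its own box behind its own password, and we replace both halves of the analysis.

For hardness of learning, [Xia09] distinguishes two cases. One is handled by counting noisy descriptions of the target, and the other by turning the learner into an inverter and adapting the compression argument of [GT00]. We instead test a fixed learner $T$ times, always on a box that has never been touched. Each test is essentially a coin toss. A good learner would pass all the tests far more often than coin tosses allow, so the oracles for which it is good must be very rare. Handling advice by repetition is a known idea; see Impagliazzo [Imp11] and the multi-instance games of [CGLQ20].

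For inversion, [Xia09] computes the heavy queries one gate at a time and controls the light ones by a weighted Chernoff bound. We just run the circuit on random inputs and record the passwords it tries. A circuit of size $s$ is expected to discover at most $2s$ long passwords in $s^2$ runs, so by symmetry the last run rarely discovers a new one. Collecting queries by sampling goes back to [IR89] (see also [CKP15]), and the symmetry step is the usual leave-one-out argument [HLW94]. The closest statement we know is that of Blanc *et al.* [BKL+26]: relative to a random oracle there are "evasive" sets, on which any efficient sampler has little mass outside a few points.

At this point one may finish by citing the Ostrovsky–Wigderson theorem, as [Xia09] does. We also give a short direct argument, using the simulation-based prover of [For87, AH91, Ost91] and a pointwise form of the entropy calculation in [AH91, GV99].

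**Proving Theorem 1.2:** following [Xia09], who builds on [Sim98], we embed the oracle in the concept class and then truncate the class to logarithmic input lengths. The direct argument just mentioned replaces the appeal to a relativized form of the Ong–Vadhan characterization [OV07].

## 2 Preliminaries

Logarithms are base 2, $\Delta$ denotes statistical distance, and $H$ denotes Shannon entropy. The *size* of an oracle circuit is the length of a binary description listing its inputs, outputs, gates and wires. Thus fewer than $2^{s+1}$ circuits have size at most $s$, and the queries made in one evaluation of such a circuit have total length at most $s$. Turing machines have a fixed alphabet and a fixed number of tapes, and the query tape counts towards space.

**PAC learning:** a *learner* is a randomized circuit that receives uniformly distributed examples labelled by a target $f:\{0,1\}^n\to\{0,1\}$, may query $f$, and outputs a hypothesis circuit $h$. It learns $f$ with advantage $\varepsilon$ if, with probability at least $1-2^{-n}$, $h$ agrees with $f$ on more than a $(1+\varepsilon)/2$ fraction of inputs. A class is *hard to learn* if, for every $\varepsilon=1/\mathrm{poly}(n)$, every polynomial-size family of learners fails on some $n$-bit function in the class for all large $n$. Relative to an oracle, targets, learners and hypotheses may all have oracle gates.

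A *trial* on $f$ runs the learner and then evaluates $h$ at a fresh uniform point $x$. The trial is *won* if $h(x)=f(x)$. A learner with advantage $\varepsilon$ wins with probability at least $1/2+\varepsilon/2-2^{-n}$.

**Auxiliary-input one-way functions:** AIOWF exist if every efficient inverter, given a circuit $C$ and the value $C(x)$ for uniform $x$, finds a preimage with only negligible probability on some infinite collection of circuits. We rule them out by giving one uniform inverter that succeeds with probability above $1/2$ on every circuit.

**Zero knowledge:** the *view* $\langle P,V\rangle(w)$ consists of the messages and the verifier's coins on common input $w$. We have $L\in\mathbf{ZK}$ if there are a prover $P$ and probabilistic polynomial-time machines $V,S$ satisfying:

- Completeness: for $w\in L$, $P$ convinces $V$ except with negligible probability.
- Soundness: for $w\notin L$, efficient provers convince $V$ with negligible probability.
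- Zero knowledge: for $w\in L$, efficient distinguishers have negligible advantage between $\langle P,V\rangle(w)$ and $S(w)$.

In $\mathbf{ZK}^{\mathcal O}$, all parties and adversaries have the oracle. Adversaries are polynomial-size circuits, as in [OV07], although Section 3 needs security only against uniform ones. Requiring statistical soundness and statistical zero knowledge gives $\mathbf{SZK}$.

The following result is used only in Section 4, and only without oracles.

**Theorem 2.1** ([SV03, GV99])**.** *$\mathbf{SZK}$ is closed under Karp reductions, and the following promise problems are complete for it. An instance is a pair of circuits sampling distributions $X_0,X_1$.*

- *$\mathsf{ED}$: $H(X_0)-H(X_1)$ is at least $1$ (YES) or at most $-1$ (NO).*
- *$\mathsf{SD}_{\alpha,\beta}$, for constants $\alpha,\beta\in(0,1)$ with $\beta<\alpha^2$: $\Delta(X_0,X_1)$ is at least $\alpha$ (YES) or at most $\beta$ (NO).*

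## 3 Relativizing techniques

**Definition 3.1.** For each $n\ge1$ and $i\in\{0,1\}^n$, *box* $i$ contains a password $k_i\in\{0,1\}^n$ and a function $f_i:\{0,1\}^n\to\{0,1\}$. All of these are uniform and independent.

A *key* of *level* $n$ is a pair $z=(i,k)$ of $n$-bit strings. It is *valid* if $k=k_i$. Put $\mathcal R_z=f_i$ if $z$ is valid and $\mathcal R_z\equiv0$ otherwise. For a set $K$ of keys, the oracle $\mathcal R[K]$ answers $(z,x)$ with $\mathcal R_z(x)$ if $z\in K$, and with $0$ otherwise. Define
$$\mathcal O(M,u,K,1^t)=1\iff\text{the deterministic machine }M^{\mathcal R[K]}\text{ accepts }u\text{ in space }t.$$
Here $K$ is written as an explicit list, and we say that the query *names* the keys in $K$. Malformed queries name nothing and are answered by $0$. For any set $Z$ of keys, define the restricted oracle
$$\mathcal O_Z(M,u,K,1^t)=\mathcal O(M,u,K\cap Z,1^t).$$

We use two immediate properties of this definition.

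*Locality.* The answer to a query is determined by the functions $\mathcal R_z$ for the keys it names. In particular, a computation proceeds identically with $\mathcal O$ and with $\mathcal O_Z$ until it names a valid key outside $Z$.

*Counting.* Given a list $Z$, a circuit $C$ of size at most $s$, and a string $y$, an $\mathcal O$-algorithm can in polynomial time count the $x$ for which $C^{\mathcal O_Z}(x)$ begins with $y$, and find the $j$-th such $x$. Indeed, $\mathcal O_Z$ is decidable in polynomial space with oracle $\mathcal R[Z]$. Both tasks can therefore be done by enumeration in polynomial space with that oracle, so each bit of the answer is one query naming $Z$. Choosing $j$ at random samples a uniform such $x$, if one exists, with statistical error at most $2^{-s}$.

**Theorem 3.2.** *With probability 1 over $\mathcal O$, learning is hard and AIOWF do not exist relative to $\mathcal O$.*

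*Proof.* We use two lemmas, established in Sections 3.1 and 3.2.

**Lemma 3.3** (Learning)**.** *With probability 1 over $\mathcal O$, the following holds for all large $n$. For every learner of size at most $2^{n/5}$, there is an $i\in\{0,1\}^n$ such that it wins a trial on $f_i$ with probability less than $1/2+2^{-n/5}$.*

**Lemma 3.4** (Inversion)**.** *There is a probabilistic polynomial-time oracle algorithm $I$ such that, with probability 1 over $\mathcal O$, for all large $s$ and all circuits $C$ of size at most $s$,*
$$\Delta\big((x,y),\ (I^{\mathcal O}(C,y,1^s),y)\big)\le 4/s+2^{-s},$$
*where $x$ is uniform and $y=C^{\mathcal O}(x)$.*

With the key $(i,k_i)$ hardwired, $f_i$ is computed by one $\mathcal O$ gate with $O(n)$ inputs. This circuit has size $O(n\log n)$, which is at most $n^2$ for large $n$, so Lemma 3.3 shows that learning is hard.

In Lemma 3.4, take $s$ to be the maximum of the size of $C$ and a sufficiently large constant. Then $I$ inverts every circuit with probability above $1/2$. ∎

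Theorem 1.1 now follows, as in [Xia09], from the relativized Ostrovsky–Wigderson theorem, which says that $\mathbf{ZK}^{\mathcal O}\ne\mathbf{BPP}^{\mathcal O}$ implies the existence of AIOWF against uniform inverters relative to $\mathcal O$. Section 3.3 proves $\mathbf{ZK}^{\mathcal O}=\mathbf{BPP}^{\mathcal O}$ directly, so this citation is not needed.

### 3.1 Learning is hard relative to $\mathcal O$

*Proof of Lemma 3.3.* Let $n$ be large, $s=2^{n/5}$ and $T=\lceil2^{n/2}\rceil$. Fix a learner of size at most $s$. Its hypothesis also has size at most $s$. So a trial names at most $2s$ keys, and the learner sees at most $s$ labels.

Draw $\mathcal O$ and run $T$ trials in succession, with fresh randomness in each. Call box $i$ *touched* once $f_i$ has been a target or some key $(i,k)$ has been named. The target of each trial is $f_i$ for the first untouched $i\in\{0,1\}^n$. Such an $i$ exists because $T(2s+1)<2^n$.

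Before a given trial, condition on the randomness of the earlier trials and the contents of all touched boxes. By locality, the experiment has read nothing else, so the new target box $(k_i,f_i)$ is still uniform and independent of the other boxes. Compare the trial with an altered one in which the oracle ignores all keys of the form $(i,k)$.

- The altered trial is independent of $k_i$, so it names $(i,k_i)$ with probability at most $2s2^{-n}$. Unless it does so, the two trials coincide.
- In the altered trial, $h(x)$ depends on $f_i$ only through the labels the learner saw. The point $x$ is among the labelled points with probability at most $s2^{-n}$. Otherwise $f_i(x)$ is a fair coin independent of $h(x)$.

Hence each trial is won with conditional probability at most $1/2+3s2^{-n}$.

Let $G$ be the set of oracles for which the learner wins with probability at least $1/2+1/s$ on every $f_i$ with $i\in\{0,1\}^n$. For a fixed oracle in $G$, each trial is won with at least this probability, whatever happened earlier. Therefore
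$$\Pr[G]\cdot(1/2+1/s)^T\ \le\ \Pr[\text{all }T\text{ trials are won}]\ \le\ (1/2+3s2^{-n})^T.$$
Since $3s2^{-n}=3s^{-4}$, for large $n$ this gives
$$\Pr[G]\le(1-1/s)^T\le\exp(-2^{3n/10}).$$
A union bound over the fewer than $2^{s+1}$ learners leaves a probability that is summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

### 3.2 AIOWF do not exist relative to $\mathcal O$

Let $C$ have size at most $s$. Call a key of level $n$ *short* if $2^n<2s^3$, and *long* otherwise. There are $O(s^6)$ short keys.

The polynomial-time procedure $\mathsf{Keys}(C,s)$ evaluates $C^{\mathcal O}$ on $s^2-1$ independent uniform inputs. It outputs all the keys named in these evaluations, together with all the short keys.

**Lemma 3.5** (Sampling)**.** *With probability 1 over $\mathcal O$, for all large $s$ and all $C$ of size at most $s$,*
$$\Pr_{Z\leftarrow\mathsf{Keys}(C,s),\ x}\big[C^{\mathcal O}(x)\ne C^{\mathcal O_Z}(x)\big]\le2/s.$$

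*Proof.* Fix $C$ and $s$. Counting the evaluation at $x$, we have $s^2$ evaluations of $C^{\mathcal O}$, which name at most $s^3$ keys. Let $N$ be the number of distinct valid long keys among them.

Fix the inputs, all the functions $f_i$, and the passwords at short levels. By locality, the evaluations depend on the remaining passwords only through the validity of the keys they name. Reveal this information one key at a time. At each step, a long password has either been found already or is uniform among at least $2s^3-s^3$ untried values. So each new long key is valid with conditional probability at most $s^{-3}$, and
$$\mathbb E[2^N]\le(1+s^{-3})^{s^3}<e.$$

By Markov's inequality, $\mathbb E[2^N\mid\mathcal O]\le4^s$ except with probability $e4^{-s}$ over $\mathcal O$. Take a union bound over the fewer than $2^{s+1}$ circuits and apply Borel–Cantelli. For almost every $\mathcal O$, the bound then holds for all large $s$ and all $C$. By Jensen's inequality, it implies $\mathbb E[N\mid\mathcal O]\le2s$.

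Fix such an $\mathcal O$. Call an evaluation *novel* if it names a valid long key that no other evaluation names. At most $N$ evaluations are novel. The $s^2$ evaluations are independent and identically distributed, so the one at $x$ is novel with probability at most $2s/s^2$. If it is not novel, every valid key it names lies in $Z$, and locality gives $C^{\mathcal O}(x)=C^{\mathcal O_Z}(x)$. ∎

*Proof of Lemma 3.4.* The inverter draws $Z\leftarrow\mathsf{Keys}(C,s)$. By counting, it then outputs a nearly uniform preimage $J(y)$ of $y$ under $C^{\mathcal O_Z}$, or $\bot$ if there is none.

Fix $Z$, and put $y'=C^{\mathcal O_Z}(x)$ and $\delta=\Pr_x[y\ne y']$. In the sequence
$$(x,y),\qquad(x,y'),\qquad(J(y'),y'),\qquad(J(y),y),$$
consecutive distributions are at distance at most $\delta$, $2^{-s}$ and $\delta$, respectively. By Lemma 3.5, the average of $\delta$ over $Z$ is at most $2/s$. ∎

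### 3.3 Zero knowledge is trivial relative to $\mathcal O$

Fix a verifier $V$ with $\rho$ coins, together with its input and oracle. By padding, a view has the form
$$v=(b_1,a_1,\dots,b_m,a_m,b_{m+1}),$$
with blocks of fixed lengths. The $a_j$ are the prover's messages, $b_1,\dots,b_m$ are the verifier's messages, and $b_{m+1}$ is the string of verifier coins. Call $v$ *consistent* if $V$, with these coins and these prover messages, sends $b_1,\dots,b_m$. Call it *accepting* if it is consistent and $V$ accepts.

Let $D$ be any distribution on strings of this format. Write $D(\cdot\mid\text{prefix})$ for the conditional distribution of the next block, taken to be uniform if the prefix has probability zero. Let $P_D$ be the prover that draws $a_j$ from $D(\cdot\mid b_1,\dots,b_j)$, and define
$$\lambda_D(v)=2^\rho\prod_{j=1}^{m+1}D(b_j\mid b_1,\dots,a_{j-1}).$$

**Lemma 3.6.**

*(a) For every prover $P$, $\ \mathbb E[\lambda_D(\langle P,V\rangle)]\le1$.*

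*(b) $P_D$ convinces $V$ with probability at least $\mathbb E_{v\leftarrow D}\big[\mathbf 1[v\text{ is accepting}]/\lambda_D(v)\big]$.*

*Proof.* Let $P(v)$ be the probability that $P$ replies $a_1,\dots,a_m$ when it is sent $b_1,\dots,b_m$. Under $\langle P,V\rangle$, a consistent $v$ has probability $2^{-\rho}P(v)$, and any other $v$ has probability zero.

The expectation in (a) is thus at most $\sum_vP(v)\prod_jD(b_j\mid b_1,\dots,a_{j-1})$. This sum equals $1$, because its terms are the probabilities of the outcomes when $P$ talks to a party that draws each $b_j$ according to $D$.

For (b), the chain rule gives $D(v)/\lambda_D(v)=2^{-\rho}P_D(v)$ on the support of $D$. Sum this over the accepting $v$ in that support. ∎

*Proof of Theorem 1.1.* Fix $\mathcal O$ satisfying Theorem 3.2 and Lemma 3.5. Since $\mathbf{BPP}^{\mathcal O}\subseteq\mathbf{ZK}^{\mathcal O}$ is trivial, it remains to decide a language $L\in\mathbf{ZK}^{\mathcal O}$ with protocol $(P,V,S)$.

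On input $w$, let $C$ be the circuit mapping the simulator's coins to its output, and let $s$ be the maximum of $|w|$ and the size of $C$. Draw $Z\leftarrow\mathsf{Keys}(C,s)$, and let $D$ be the output distribution of $C^{\mathcal O_Z}$. Say that $v$ *passes* if it is accepting for $V^{\mathcal O}$ and $\lambda_D(v)\le10$. By counting, this can be tested in polynomial time. The algorithm draws $v\leftarrow D$ and accepts if $v$ passes.

Suppose $w\in L$. For every $Z$, the real view passes with probability at least $9/10-o(1)$, by completeness, part (a) and Markov's inequality. Drawing $Z$ and applying the test is an efficient distinguisher, so $S^{\mathcal O}(w)$ also passes with probability at least $9/10-o(1)$. By Lemma 3.5, replacing $S^{\mathcal O}(w)$ with a sample from $D$ loses at most $2/s$.

Suppose $w\notin L$. By part (b), the algorithm accepts with probability at most $10\,\mathbb E_Z\Pr[P_D\text{ convinces }V^{\mathcal O}]$. By counting, a polynomial-time prover can draw $Z$ and play $P_D$, up to exponentially small error. Soundness therefore makes this probability $o(1)$. ∎

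## 4 Black-box techniques

Identify a concept class $F$ with the oracle that maps an index and an input to the value of the indexed concept. Following [RTV04, Xia09], a *semi-black-box construction* for $L$ is a fixed pair of polynomial-time oracle machines $V,S$ with the following property. Whenever $F$ is hard to learn for circuits with $F$ gates, $V^F$ and $S^F$, with some prover, witness $L\in\mathbf{ZK}^F$. Fully-black-box constructions are a special case.

**Theorem 1.2** (Restated)**.** *If $L$ has a semi-black-box construction, then $L\in\mathbf{SZK}$.*

*Proof.* For each key $z$, of level $d$ say, let $F$ contain the following two concepts on $\{0,1\}^d$:
$$F_{0,z}(x)=\mathcal R_z(x),\qquad F_{1,z}(x)=\mathcal R_z(0^d)\wedge\mathcal O(x).$$
Since $F$ contains every $f_i$ and is efficiently computable with $\mathcal O$, Lemma 3.3 shows that it is almost surely hard to learn.

Almost surely, every large level $d$ also has a key with $\mathcal R_z(0^d)=1$. Hardwiring these keys, and a finite table for the small levels, lets circuits with $F$ gates compute $\mathcal O$. So for almost every $F$, the protocol is secure against polynomial-space adversaries with polynomial advice.

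As in [GV99], we may assume that $S$ always outputs an accepting view, whatever the oracle. To arrange this, pad the coins so that $\rho\ge n=|w|$. Let $V$ send zeros and accept when its coins are all zero, and let $S$ replace any non-accepting output by the all-zero view. These changes affect the three security conditions negligibly.

Let $p=p(n)\ge n$ be a polynomial bound on the running times of $V$ and $S$. Obtain $F'$ from $F$ by setting to zero all concepts of level above $\ell=\lceil3\log p\rceil$. Then $F'$ depends only on the boxes of level at most $\ell$. Given these boxes, a query to $\mathcal O$ of length at most $\ell$ can be answered in time $2^{O(\ell)}$. Hence a table for $F'$ can be sampled in time $\mathrm{poly}(n)$ without any oracle.

Let $D$ be the distribution $S^{F'}(w)$, and put
$$\kappa=\mathbb E_{v\leftarrow D}[\log\lambda_D(v)]=\rho-\sum_{j=1}^{m+1}H(b_j\mid b_1,\dots,a_{j-1}),$$
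where the entropies are taken under $D$. We prove the following in Section 4.1.

**Lemma 4.1** (Removing the oracle)**.** *For every sufficiently long $w$, with probability at least $0.99$ over $F'$, we have $\kappa\le3$ if $w\in L$, and $\kappa\ge5$ if $w\notin L$.*

Let $X_0$ consist of four uniform bits and, independently for each $j$, a sample of $D$ cut off just after $b_j$. Let $X_1$ consist of $\rho$ uniform bits and, independently for each $j$, a sample of $D$ cut off just before $b_j$. Then $H(X_0)-H(X_1)=4-\kappa$. So with probability at least $0.99$, the pair $(X_0,X_1)$ is an instance of $\mathsf{ED}$ with the same answer as $w$.

Apply the reduction from $\mathsf{ED}$ to $\mathsf{SD}_{0.99,0.01}$ given by Theorem 2.1. Call the result $(Y_0^\omega,Y_1^\omega)$, where $\omega$ denotes the coins used to sample $F'$. For uniform $\omega$, the distributions $(\omega,Y_0^\omega)$ and $(\omega,Y_1^\omega)$ are sampled by circuits computable from $w$ in polynomial time. Their distance is $\mathbb E_\omega\Delta(Y_0^\omega,Y_1^\omega)$, which is at least $0.98$ if $w\in L$ and at most $0.02$ otherwise. Thus $L$ reduces to $\mathsf{SD}_{0.98,0.02}$, and $L\in\mathbf{SZK}$. ∎

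### 4.1 Removing the oracle

*Proof of Lemma 4.1.* Consider either a run of $S^{F'}(w)$ or an interaction of $P_D$ with $V^{F'}$. It is independent of the passwords above level $\ell$, and $S$ or $V$ makes at most $p$ queries. Giving that machine $F$ in place of $F'$ has no effect unless one of these queries uses a valid key above level $\ell$. Hence, over $F$ and the coins,
$$\Pr[\text{the outcome changes}]\le p2^{-\ell}\le p^{-2}.\tag{4.1}$$

We also use the fact that a statement which almost surely holds for all large $n$ holds at length $n$ with probability $1-o(1)$.

**The case $w\in L$.** Put $\mu(v)=\max(0,\lceil\log\lambda_D(v)\rceil)$. This is an integer between $0$ and $p$, and $\log\lambda_D\le\mu\le\lambda_D$. By Lemma 3.6(a), its expectation on the real view is at most $1$.

Given $w$ and the table of $F'$, the function $\mu$ is computable in polynomial space. Apply zero knowledge to the tests "$\mu\ge j$" for $1\le j\le p$. For almost every $F$, this gives $\mathbb E[\mu(S^F(w))]\le2$ for all long $w\in L$.

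By (4.1) and Markov's inequality, $\Delta(S^F(w),D)\le1/p$ except with probability $1/p$ over $F$. Therefore $\kappa\le\mathbb E[\mu(D)]\le3$ with probability $1-o(1)$.

**The case $w\notin L$.** Given $w$ and the table of $F'$, the prover $P_D$ runs in polynomial space, up to negligible sampling error. So for almost every $F$ and all long $w\notin L$, it convinces $V^F$ with probability at most $1/64$.

By (4.1) and Markov's inequality, with probability $1-o(1)$ over $F$ it convinces $V^{F'}$ with probability at most $1/32$. Every view in the support of $D$ is accepting for $V^{F'}$. Lemma 3.6(b) and Jensen's inequality then give
$$1/32\ \ge\ \mathbb E_{v\leftarrow D}[1/\lambda_D(v)]\ \ge\ 2^{-\kappa},$$
so $\kappa\ge5$. ∎

## 5 Open Questions

Our proofs do not address the questions raised in [Xia09] about algebrizing techniques and mildly black-box constructions. For algebrization, the step that fails is locality, since one value of a low-degree extension may depend on exponentially many boxes. It would be interesting to find a substitute for the notion of an untouched box in that setting.

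## References

[AH91] W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*, 42:327–345, 1991.

[ABX08] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *Proc. FOCS*, 2008.

[BKL+26] G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan. Samplability makes learning easier. In *Proc. ITCS*, 2026. arXiv:2512.01276.

[CKP15] R. Canetti, Y. T. Kalai, and O. Paneth. On obfuscation with random oracles. In *Proc. TCC*, 2015.

[CGLQ20] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *Proc. FOCS*, 2020.

[For87] L. Fortnow. The complexity of perfect zero-knowledge. In *Proc. STOC*, 1987.

[GT00] R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. In *Proc. FOCS*, 2000.

[GV99] O. Goldreich and S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. In *Proc. CCC*, pages 54–73, 1999.

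[GMR85] S. Goldwasser, S. Micali, and C. Rackoff. The knowledge complexity of interactive proof-systems. In *Proc. STOC*, 1985.

[HLW94] D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

[HN21] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *Proc. FOCS*, 2021. ECCC TR21-161.

[Imp11] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In *Proc. CCC*, 2011.

[IR89] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *Proc. STOC*, 1989.

[OV07] S. J. Ong and S. Vadhan. Zero knowledge and soundness are symmetric. In *Proc. EUROCRYPT*, 2007.

[Ost91] R. Ostrovsky. One-way functions, hard on average problems, and statistical zero-knowledge proofs. In *Proc. Structure in Complexity Theory*, 1991.

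[OW93] R. Ostrovsky and A. Wigderson. One-way functions are essential for non-trivial zero-knowledge. In *Proc. ISTCS*, 1993.

[RTV04] O. Reingold, L. Trevisan, and S. Vadhan. Notions of reducibility between cryptographic primitives. In *Proc. TCC*, 2004.

[SV03] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 50(2), 2003.

[Sim98] D. Simon. Finding collisions on a one-way street: Can secure hash functions be based on general assumptions? In *Proc. EUROCRYPT*, 1998.

[Val84] L. Valiant. A theory of the learnable. *Commun. ACM*, 27(11):1134–1142, 1984.

[Xia09] D. Xiao. On basing $\mathbf{ZK}\ne\mathbf{BPP}$ on the hardness of PAC learning. In *Proc. CCC*, 2009. Version of May 27, 2009.

[Xia10] D. Xiao. Learning to create is as hard as learning to appreciate. In *Proc. COLT*, 2010.
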